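# A short proof of the Birgin–Fernández–Martínez theorem on bounded penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Fernández and Martínez proved that a safeguarded augmented Lagrangian method with constrained subproblems has bounded penalty parameters when its iterates converge to a feasible point that satisfies the Mangasarian–Fromovitz condition, uniqueness of multipliers and second-order sufficiency. Their theorem also requires that the subproblem tolerances be of smaller order than the optimality residual, that the safeguards be eventually inactive, and that the penalty parameter be kept whenever the residual decreases enough. Its proof rests on a primal–dual error bound from perturbation theory. We give a short self-contained proof that needs no error bound for the multipliers, using instead a sign argument along one limiting direction. The same proof covers non-unique multipliers, provided that all of them satisfy second-order sufficiency and that the subproblem constraints satisfy the Mangasarian–Fromovitz condition.

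**Keywords:** nonlinear programming; augmented Lagrangian methods; penalty parameters; second-order sufficient condition

**AMS Subject Classifications:** 90C30; 65K05

## 1. Introduction

This paper concerns the problem

$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in\Omega, \tag{1}
$$

with

$$
\Omega=\{x\in\mathbb R^n \mid \underline h(x)=0,\ \underline g(x)\le 0\}. \tag{2}
$$

The functions $f,h,g,\underline h,\underline g$ are continuously differentiable on $\mathbb R^n$ and take values in $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^{\underline m},\mathbb R^{\underline p}$, respectively.

The method of Andreani, Birgin, Martínez and Schuverdt [1], on which the solver Algencan is based, computes approximate stationary points over $\Omega$ of the Powell–Hestenes–Rockafellar function

$$
L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left[\Big\|h(x)+\frac\lambda\rho\Big\|_2^2+\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|_2^2\right]. \tag{3}
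$$

Large values of $\rho$ make these subproblems hard, so one wants to know when the method stops increasing $\rho$. For a variant of the method, Birgin, Fernández and Martínez [2, Theorem 3.1] gave sufficient conditions that involve neither linear independence of the active gradients nor strict complementarity. They are listed as Assumptions A1–A6 and B in Section 3.

The proof in [2] invokes the error bound theory of Hager and Gowda [6] and Fischer [5]. By this theory, the Karush–Kuhn–Tucker (KKT) residual bounds both the primal error and the error in the multipliers, up to a constant. The bound on the multipliers is then turned into a recurrence for the residuals.

The later analyses known to us also rest on primal–dual error bounds. Kanzow and Steck [9,10] treat Banach spaces and conic constraints. In [9] the error bound is deduced from a stability theorem for perturbed KKT systems [3, Theorem 5.9]. Fernández and Solodov [4] showed that, near a primal–dual solution, second-order sufficiency is enough, with no constraint qualification and no uniqueness of multipliers. Izmailov, Kurennoy and Solodov [8] weakened this hypothesis to noncriticality for equality constraints, and Hang and Sarabi [7] extended the analysis to composite problems.

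We prove the theorem of [2] by a different mechanism. Let $\sigma_k$ be the residual at an iteration where the penalty parameter $\rho_k$ has to be increased. The last two iterates are then within $O(\sigma_k)$ of the limit $x^*$, so the multiplier update changes the gradient of the Lagrangian at $x^*$ by only $O(\sigma_k)$. Along the direction from which the iterates approach $x^*$, however, the contributions of the constraints to this change cannot cancel, and their sum is at least of order $\rho_k\sigma_k$. Hence $\rho_k$ cannot tend to infinity.

The resulting proof differs from that of [2] in three respects.

1. No estimate of the error in the multipliers is used. Perturbed KKT systems, Hoffman's lemma and the recurrence for the residuals are not needed.
2. Only the primal error has to be bounded. This is done in a few lines, with the same sign lemma that finishes the proof. The only tools are first-order Taylor expansions and convergent subsequences.
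3. Uniqueness of the multipliers is incidental. It suffices that all of them satisfy second-order sufficiency and that the constraints in (2) satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ), the other assumptions being kept.

Section 2 recalls the algorithm. Section 3 contains the proof, the resulting rate of convergence and the extension to non-unique multipliers. Section 4 discusses the origin and the limits of the argument.

*Notation.* We write $\|\cdot\|$ for an arbitrary norm. Minima of vectors and the positive part $v_+$ are taken componentwise. Derivatives are taken with respect to $x$, and the columns of $\nabla h(x)$ are the gradients $\nabla h_i(x)$. We write $u^k=O(\tau_k)$ if, for some $M>0$, the inequality $\|u^k\|\le M\tau_k$ holds for all large $k$ in the index set under consideration. We write $u^k=o(\tau_k)$ if this is true for every $M>0$.

## 2. Algorithm

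Collect the constraints in $c=(h,g,\underline h,\underline g)$ and their multipliers in $y=(\lambda,\mu,v,w)$. Let $E$ and $I$ index the equality and the inequality components of $c$. We always require $y_i\ge0$ for $i\in I$. Put $\mathcal L(x,y)=f(x)+y^{\mathrm T}c(x)$ and

$$
s_i(x,y)=\begin{cases}c_i(x), & i\in E,\\ \min\{-c_i(x),y_i\}, & i\in I,\end{cases}
\qquad
\sigma(x,y)=\left\|\begin{pmatrix}\nabla\mathcal L(x,y)\\ s(x,y)\end{pmatrix}\right\|. \tag{4}
$$

Thus $\sigma(x,y)=0$ means that $x$ is a KKT point of (1) with multiplier vector $y$. The following is Algorithm 2.1 of [2].

**Algorithm 2.1.** The data are $r\in(0,1)$, $\gamma>1$, $\rho_1>0$, non-negative tolerances $\varepsilon_k\to0$, a box $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ and a pair $(\bar\lambda^1,\bar\mu^1)\in Y$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Find $x^k$, $v^k$ and $w^k\ge0$ with

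$$
\|\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)+\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k\|\le\varepsilon_k, \tag{5}
$$

$$
\|\underline h(x^k)\|\le\varepsilon_k,\qquad \|\min\{-\underline g(x^k),w^k\}\|\le\varepsilon_k. \tag{6}
$$

*Step 2.* Set

$$
\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad \mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+, \tag{7}
$$

and write $y^k=(\lambda^{k+1},\mu^{k+1},v^k,w^k)$, $s^k=s(x^k,y^k)$ and $\sigma_k=\sigma(x^k,y^k)$.

*Step 3.* Terminate if $\sigma_k=0$.

*Step 4.* Choose $\rho_{k+1}\ge\rho_k$ if $k=1$ or

$$
\sigma_k\le r\sigma_{k-1}. \tag{8}
$$

Otherwise, choose $\rho_{k+1}\ge\gamma\rho_k$.

*Step 5.* Choose $(\bar\lambda^{k+1},\bar\mu^{k+1})\in Y$, keeping every component of $(\lambda^{k+1},\mu^{k+1})$ that already lies in its interval.

A finite run has bounded penalty parameters. We therefore consider only infinite runs, in which $\sigma_k>0$ for all $k$.

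At each iteration we split the constraints into two groups. Let $U_k$ consist of the indices that correspond to $h$, together with the indices $i$ that correspond to $g$ and have $y_i^k>0$. For these indices the update (7) involves no truncation. For all the others,

$$
s_i^k=O(\varepsilon_k)\qquad(i\notin U_k). \tag{9}
$$

For the constraints of $\Omega$, this is (6). For a component of $g$ with $y_i^k=0$, formula (7) and $\bar\mu^k\ge0$ give $c_i(x^k)\le0$, so $s_i^k=0$.

By (7), the vector in (5) is $\nabla\mathcal L(x^k,y^k)$. Also, $|s_i^k|\le|c_i(x^k)|$ for every $i$, because $y_i^k\ge0$ on $I$. Hence (9) gives

$$
\sigma_k=O\Big(\varepsilon_k+\sum_{i\in U_k}|c_i(x^k)|\Big). \tag{10}
$$

## 3. Penalty boundedness and rate of convergence

The hypotheses below are those of [2, Theorem 3.1], with the same labels.

**Assumption A1.** The set $\Omega$ is compact, and its constraints satisfy a constraint qualification at each of its points.

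**Assumption A2.** We have $x^k\to x^*$, where $x^*$ is feasible for (1).

From now on we write

$$
A=\{i\mid c_i(x^*)=0\},\qquad a_i=\nabla c_i(x^*),\qquad t_k=\|x^k-x^*\|.
$$

Note that $E\subseteq A$.

**Assumption A3.** The point $x^*$ has exactly one multiplier vector $y^*$ and satisfies the MFCQ. The latter means that $\sum_{i\in A}\eta_ia_i=0$, with $\eta_i\ge0$ for $i\in A\cap I$, forces $\eta_i=0$ for all $i\in A$.

**Assumption A4.** The functions $f$ and $c$ are twice continuously differentiable at $x^*$, and $d^{\mathrm T}\nabla^2\mathcal L(x^*,y^*)d>0$ for every $d\ne0$ such that

$$
\nabla f(x^*)^{\mathrm T}d\le0,\qquad a_i^{\mathrm T}d=0\ \ (i\in E),\qquad a_i^{\mathrm T}d\le0\ \ (i\in A\cap I). \tag{11}
$$

**Assumption A5.** For $k\ge2$ we have $\varepsilon_k\le\chi(\sigma_{k-1})$, where $\chi(t)/t\to0$ as $t\downarrow0$.

**Assumption A6.** Whenever (8) holds, $\rho_{k+1}=\rho_k$.

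**Assumption B.** For all large $k$, $(\bar\lambda^k,\bar\mu^k)=(\lambda^k,\mu^k)$.

*Remark.* Assumption A1 serves only to ensure that Step 1 can be carried out. Our statements concern a given run of the algorithm, so we do not need it.

The first lemma is standard (compare [2, Lemma 2.3]). We include its proof for completeness.

**Lemma 3.1.** *Let Assumptions A2 and A3 hold, and suppose that $\sigma_k\to0$. Then $y^k\to y^*$.*

*Proof.* If $i\notin A$, then $-c_i(x^k)$ has a positive limit while $s_i^k\to0$. Therefore, for large $k$,

$$
y_i^k=s_i^k=O(\sigma_k)\qquad(i\notin A). \tag{12}
$$

If $\{y^k\}$ is unbounded, take a subsequence on which $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to\eta\ne0$. Then $\eta_i\ge0$ on $I$, and $\eta_i=0$ outside $A$ by (12). Dividing $\nabla\mathcal L(x^k,y^k)\to0$ by $\|y^k\|$ gives $\sum_{i\in A}\eta_ia_i=0$, which contradicts the MFCQ. So $\{y^k\}$ is bounded. Each of its limit points $y$ satisfies $\sigma(x^*,y)=0$ and hence equals $y^*$. ∎

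The next lemma contains all that we need about the signs of the active constraints. It will be used twice, first with $\tau_k=t_k$ and then with $\tau_k=\sigma_k$.

**Lemma 3.2.** *Let Assumption A2 hold and let $i\in A$. Suppose that $\tau_k>0$ and $(x^k-x^*)/\tau_k\to d$ along an infinite index set $K$. Then the following hold along $K$.*

(a) *$c_i(x^k)/\tau_k\to a_i^{\mathrm T}d$.*

(b) *If $s_i^k=o(\tau_k)$ and $a_i^{\mathrm T}d\ne0$, then $i\in I$, $a_i^{\mathrm T}d<0$ and $y_i^k=o(\tau_k)$.*

*Proof.* Part (a) follows from $c_i(x^k)=a_i^{\mathrm T}(x^k-x^*)+o(t_k)$ and $t_k=O(\tau_k)$. Under the hypotheses of (b), part (a) gives $|s_i^k|<|c_i(x^k)|$ for large $k\in K$. By (4), this is possible only if $i\in I$ and $0\le y_i^k=s_i^k<-c_i(x^k)$. Thus $y_i^k=o(\tau_k)$, and the non-zero limit in (a) is negative. ∎

**Lemma 3.3.** *Let Assumptions A2–A4 hold, and suppose that $\sigma_k\to0$. Then*

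$$
t_k=O(\sigma_k)\qquad\text{and}\qquad \nabla f(x^*)+\sum_{i\in A}y_i^ka_i=O(\sigma_k). \tag{13}
$$

*Proof.* By Lemma 3.1, $\{y^k\}$ is bounded. Expanding $\nabla\mathcal L(x^k,y^k)=O(\sigma_k)$ in $x$ around $x^*$ and using (12), we obtain

$$
\nabla f(x^*)+\sum_{i\in A}y_i^ka_i=-\nabla^2\mathcal L(x^*,y^k)(x^k-x^*)+o(t_k)+O(\sigma_k). \tag{14}
$$

So the second estimate in (13) follows from the first.

If the first estimate fails, there is an infinite set $K$ along which $t_k>0$, $\sigma_k=o(t_k)$ and $(x^k-x^*)/t_k\to d\ne0$. Apply Lemma 3.2(b) with $\tau_k=t_k$. It shows that $d$ satisfies the last two conditions in (11), and that $y_i^ka_i^{\mathrm T}d=o(t_k)$ for every $i\in A$. Since $y^k\to y^*$, the inner product of (14) with $d$ reads

$$
\nabla f(x^*)^{\mathrm T}d=-t_k\,d^{\mathrm T}\nabla^2\mathcal L(x^*,y^*)d+o(t_k)\qquad(k\in K).
$$

The right-hand side tends to zero, so $\nabla f(x^*)^{\mathrm T}d=0$ and $d$ satisfies all of (11). Dividing by $t_k$ now gives $d^{\mathrm T}\nabla^2\mathcal L(x^*,y^*)d=0$, which contradicts Assumption A4. ∎

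We can now prove the theorem of [2].

**Theorem 3.1.** *Under Assumptions A2–A6 and B, the sequence $\{\rho_k\}$ is bounded.*

*Proof.* Suppose not. Then $\rho_k\to\infty$ by monotonicity, and Assumption A6 shows that (8) fails on an infinite set $K$. By (7) and Assumption B, for large $k$,

$$
y_i^k-y_i^{k-1}=\rho_kc_i(x^k)\qquad(i\in U_k). \tag{15}
$$

The left-hand side is bounded, because $(\lambda^k,\mu^k)\in Y$ for large $k$. Hence $\sum_{i\in U_k}|c_i(x^k)|\to0$. It follows that $U_k\subseteq A$ for large $k$ and, by (10), that $\sigma_k\to0$. In particular, Lemma 3.3 applies.

From here on, let $k\in K$. Then $\sigma_{k-1}<\sigma_k/r$, so Assumption A5 gives $\varepsilon_k=o(\sigma_k)$. Since $t_k=O(\sigma_k)$, we may shrink $K$ so that $U_k$ is a fixed set $U\subseteq A$ and $(x^k-x^*)/\sigma_k$ converges to some $d$. Subtract the second estimate in (13) at $k-1$ from the same estimate at $k$, and take the inner product with $d$. This gives

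$$
\sum_{i\in A}(y_i^k-y_i^{k-1})\,a_i^{\mathrm T}d=O(\sigma_k). \tag{16}
$$

We examine the terms of this sum using Lemma 3.2 with $\tau_k=\sigma_k$.

- If $i\in U$, the term equals $\rho_k\sigma_k\,[(a_i^{\mathrm T}d)^2+o(1)]$, by (15) and part (a).
- If $i\in A\setminus U$, then $s_i^k=o(\sigma_k)$ by (9). The term vanishes if $a_i^{\mathrm T}d=0$. Otherwise, part (b) gives $i\in I$, $a_i^{\mathrm T}d<0$ and $y_i^k=o(\sigma_k)$. Since $y_i^{k-1}\ge0$, the term is at least $y_i^ka_i^{\mathrm T}d=o(\sigma_k)$.

Dividing (16) by $\rho_k\sigma_k$ and letting $k\to\infty$ in $K$, we obtain

$$
\sum_{i\in U}(a_i^{\mathrm T}d)^2\le0.
$$

By part (a), $c_i(x^k)=o(\sigma_k)$ for all $i\in U$. Then (10) gives $\sigma_k=o(\sigma_k)$, which is impossible because $\sigma_k>0$. ∎

The rate of convergence stated in [2, Corollary 3.1] also follows. Only here, where the conclusion calls for it, do we estimate the error in the multipliers.

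**Corollary 3.1.** *Under Assumptions A2–A6 and B, $\|x^k-x^*\|+\|y^k-y^*\|=O(r^k)$.*

*Proof.* By Theorem 3.1 and Step 4, the test (8) holds for all large $k$, so $\sigma_k=O(r^k)$. Lemma 3.3 and the KKT conditions give $t_k=O(r^k)$ and $\sum_{i\in A}(y_i^k-y_i^*)a_i=O(r^k)$.

The vector $(y_i^k-y_i^*)_{i\in A}$ belongs to the closed cone

$$
C=\{\eta\in\mathbb R^A\mid \eta_i\ge0\text{ whenever } i\in I\text{ and }y_i^*=0\}.
$$

Let $\eta\in C$ satisfy $\sum_{i\in A}\eta_ia_i=0$, and extend it by zeros. Then $y^*+\alpha\eta$ is a multiplier vector for small $\alpha>0$, so $\eta=0$ by Assumption A3. By compactness of the unit sphere, there is $\beta>0$ with $\|\sum_{i\in A}\eta_ia_i\|\ge\beta\|\eta\|$ on $C$. Hence $y_i^k-y_i^*=O(r^k)$ for $i\in A$. For $i\notin A$, use (12) and $y_i^*=0$. ∎

The final section of [2] asks for weaker conditions that keep the penalty parameters bounded. In the local setting, it is known from [4] that uniqueness of the multipliers can be dropped. The proof above gives a result of this kind for Algorithm 2.1, whose subproblem constraints may be nonlinear and are satisfied only approximately.

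**Assumption A3′.** The constraints in (2), taken alone, satisfy the MFCQ at $x^*$.

**Assumption A4′.** The functions $f$ and $c$ are twice continuously differentiable at $x^*$, and the second-order condition in Assumption A4 holds for every multiplier vector $y^*$ of $x^*$.

These two assumptions follow from A3 and A4. Assumption A3′ places no condition on $h$ and $g$, and it is automatic when $\Omega$ is given by bounds $\ell\le x\le u$ with $\ell<u$.

**Theorem 3.2.** *Under Assumptions A2, A3′, A4′, A5, A6 and B, the sequence $\{\rho_k\}$ is bounded.*

*Proof.* The proof of Theorem 3.1 used A3 and A4 only to deduce (13) from $\sigma_k\to0$. We check that this deduction remains valid.

By Assumption B, the sequence $\{(\lambda^k,\mu^k)\}$ is bounded. The vector $\eta$ in the proof of Lemma 3.1 therefore vanishes in the components that correspond to $h$ and $g$, and A3′ suffices to exclude it. So $\{y^k\}$ is bounded, its limit points are multiplier vectors of $x^*$, and (12) and (14) hold.

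In the proof of Lemma 3.3, shrink $K$ so that $\{y^k\}_{k\in K}$ converges, and call the limit $y^*$. By A4′, the rest of that proof applies unchanged. ∎

*Remark.* In A4′, "every" cannot be replaced by "some". Take $f(x)=h(x)=x^2$, $\Omega=[-1,1]$ and $x^*=0$. Every $\lambda$, with $w=0$, is a multiplier, and the second-order condition holds exactly when $\lambda>-1$. Use the maximum norm, $r<1/16$, $\gamma=2$ and $Y=[-2,2]$, and set

$$
x^k=4^{-k},\qquad \rho_k=2^k,\qquad \bar\lambda^k=\lambda^k=-1-\tfrac17\,8^{1-k},\qquad w^k=0,\qquad \varepsilon_k=32^{-k}.
$$

Then (7) holds, $\nabla\mathcal L(x^k,y^k)=-\tfrac27\,32^{-k}$ and $\sigma_k=16^{-k}$, so (8) fails for every $k\ge2$. This run of Algorithm 2.1 satisfies A2, A3′, A5 (with $\chi(t)=t^{5/4}$), A6 and B, yet $\rho_k\to\infty$.

## 4. Final remarks

Theorem 3.1 and Corollary 3.1 are results of [2], and several ingredients of our proof are classical. The estimate $t_k=O(\sigma_k)$ is the primal half of the error bounds in [5,6]. Proving such estimates through a normalized limiting direction is a usual technique in perturbation analysis [3]. The sign of the terms in (16) reflects the monotonicity of the complementarity relation, which also underlies Rockafellar's proximal analysis of the method [11]. For equality constraints, the final step amounts to the orthogonality between the kernel of $\nabla h(x^*)$ and the range of its transpose, and it is related to the estimates of the step by the residual in [4,8].

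What is added here is the use of one fixed direction as a test vector in both (14) and (16). Constraints with $a_i^{\mathrm T}d=0$ drop out exactly, however slowly their multipliers converge. The remaining constraints are controlled by Lemma 3.2 and the update formula. This is why no error bound for the multipliers is needed.

The argument has two limits. It does not exhibit the dependence of the contraction factor on $\rho_k$, which the recurrence in [2, Lemma 3.3] does. In addition, Assumptions A2 and B are hypotheses on the generated sequence, as they are in [2], and we have not shown that B follows from large safeguards in the setting of Theorem 3.2.
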